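# Exact Bayesian-Nash Equilibria of Two-Bidder Simultaneous Vickrey Auctions for Identical Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simultaneous sealed-bid, second-price auctions in which two bidders with independent, identically distributed private types place continuous bids on identical substitutes. Symmetric equilibria of this game have so far been approached numerically. For two perfect substitutes and a regular type distribution, we derive an equilibrium in closed form. Each type splits a fixed expected payment at random between the auctions, and the highest bid is the monopoly price. The outcome is unique among symmetric equilibria in which the bids of the types who risk winning nothing have a joint density. For two partial substitutes, we construct an equilibrium from one series and one scalar differential equation, provided that the type density $f$ is continuous and $\theta^2f(\theta)$ is strictly increasing. We then prove that, with three or more perfect substitutes, no symmetric equilibrium exists, pure or mixed, for any bounded distribution of positive types. The constructions and the non-existence result also hold under first-price and all-pay rules.

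*Keywords:* Algorithmic Game Theory, Bayes-Nash Equilibrium, Simultaneous Auctions, Substitutes, Equilibrium Existence

## 1. Introduction

We consider how to bid when identical items are sold at the same time in separate Vickrey auctions, and a second item is worth less than the first. A bidder who enters one auction may miss a bargain in the other, whereas a bidder who enters both may pay for an item she hardly needs. For complements, a symmetric equilibrium has been known since Krishna and Rosenthal [2]. For substitutes, to our knowledge, none has been derived, even with two bidders, two items and uniform types.

This gap motivated Rabinovich, Naroditskiy, Gerding and Jennings [1], who restricted bids to a grid and computed approximate equilibria by fictitious play. They solved the game analytically for two bidders and two bid levels. On finer grids they obtained increasing bid functions for complements. For substitutes, different runs could end at different strategies, and no general pattern emerged.

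We solve the underlying two-bidder game with continuous bids. The usual method, which assumes strictly increasing bid functions, cannot work here (Observation 1). Instead, we describe a bid by the expected payment it causes, which we call its *expenditure*. In our equilibria, the type determines only the total expenditure, and the bidder randomises over its division between the auctions. For example, with perfect substitutes and types uniform on $[0,1]$, type $\theta$ draws $U$ uniformly from $[0,1]$ and bids

$$\min\{\theta,\tfrac12\}\cdot\big(\sqrt U,\ \sqrt{1-U}\big).$$

Our results, for two bidders and identical items, are the following.

- For two perfect substitutes and any regular distribution on $[0,1]$, we give a symmetric equilibrium in closed form (Theorem 1).
- For two partial substitutes, and a continuous density with $\theta^2f(\theta)$ strictly increasing, we construct a symmetric equilibrium (Theorem 2). For the uniform types used in [1], this completes the solution for all preferences with free disposal.
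- For three or more perfect substitutes and any distribution on $(0,1]$, we prove that there is no symmetric equilibrium (Theorem 3), although every finite bid grid has one.
- For two perfect substitutes and atomless types, we show that every symmetric equilibrium pools the highest types, and that its expected bid is at most the monopoly revenue (Theorem 4). The equilibrium of Theorem 1 attains this bound, and its outcome is unique under a density condition on bids (Theorem 5).

Section 2 reviews earlier work and Section 3 defines the game. Sections 4 and 5 construct the equilibria. Section 6 proves non-existence and uniqueness, Section 7 returns to discrete bids, and Section 8 concludes. Appendix A treats other payment rules and, for all-pay auctions, any number of bidders.

## 2. Related Work

Gerding *et al.* [3] characterise the best response of a bidder with perfect substitutes whose opponents each enter one auction. When all bidders may enter all auctions, iterated best response was found not to converge [4]. Later work computed approximate equilibria by variants of fictitious play [1, 5]. Our model is that of [1] for identical items, without the bid grid.

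Analytical solutions with substitutes mostly assume complete information. They begin with Engelbrecht-Wiggans and Weber [6], and include Szentes and Rosenthal [7] and Hassidim *et al.* [8]. The closest is Szentes [9], who finds a continuum of mixed equilibria for two bidders and two identical objects with commonly known values. With private information, Meneghel and Tourky [10] study existence and uniqueness in first-price auctions of heterogeneous imperfect substitutes.

The price-of-anarchy literature bounds welfare without solving for equilibrium [11]. It typically secures existence by discretising the game [12], or by letting the tie-breaking rule be part of the solution [8, 13]. In many private-value auctions of a single kind of good, existence does not depend on tie-breaking [14], while Vickrey auctions with a common-value component can fail to have an equilibrium [15]. Theorem 3 shows that symmetric equilibria can fail to exist with independent private values once identical units are sold separately.

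We borrow two ideas. Relabelling bids so as to preserve expected payments is the basis of Szentes' transformations between auction formats [16]. Uniform mixtures over simplices have survival functions that depend only on the sum of the coordinates, which is the representation of Archimedean copulas by McNeil and Nešlehová [17].

## 3. Simultaneous Vickrey Auctions with Continuous Bids

There are two bidders and $k$ auctions, each selling one of $k$ identical items. Each bidder privately draws a type $\theta\in(0,1]$, independently from a distribution $F$, and submits a bid vector $b\in[0,\infty)^k$. In each auction the higher bid wins and pays the lower bid. Ties are broken by independent fair coins.

With *perfect substitutes*, any non-empty set of items is worth $\theta$. For $k=2$ we also allow one item to be worth $\theta$ and both to be worth $\gamma\theta$. The items are *partial substitutes* if $1<\gamma<2$. For $\gamma\ge2$, bidding $\gamma\theta/2$ in both auctions is an equilibrium [2]. Utility is value minus payment.

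**Definition 1.** *A symmetric equilibrium is a joint distribution of a type $\theta\sim F$ and a bid vector $X$ such that, almost surely, $X$ is a best response for $\theta$ against an independent copy of $X$.*

When $F$ has a density $f$, we write

$$w(\theta)=\theta^2f(\theta),\qquad \pi(\theta)=\theta(1-F(\theta)).$$

Thus $\pi(\theta)$ is the revenue from posting the price $\theta$ to one buyer. We also put $r=\gamma-1$ and $\delta=1-r$.

**Observation 1.** *Let $k=2$ and $1\le\gamma<2$, and let $F$ have a positive density. In no symmetric equilibrium are both bids strictly increasing functions of the type.*

*Proof.* Take best-responding types $\theta<\theta'$ with $r\theta'<\theta$, and let $m=F(\theta')-F(\theta)$. By copying only the first bid of $\theta'$, type $\theta$ gains value $\theta m$. By copying only the first bid of $\theta$, type $\theta'$ loses value $r\theta'm$. The difference in expected payment between these two bids must therefore be at least $\theta m$ and at most $r\theta'm$, which is impossible. □

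Both constructions use the following change of variables.

**Observation 2.** *Let $B$ be continuous and strictly increasing on $[0,E]$, with $B(0)=0$. Suppose that the opponent bids $B(S)$ in some auction, where $S$ has density $1/B$ on $(0,E)$. Then the bid $B(s)$ wins when $S<s$, and its expected payment is $\int_0^sB(y)/B(y)\,dy=s$. Bids above $B(E)$ are equivalent to $B(E)$.*

## 4. Equilibrium for Two Perfect Substitutes

Following Myerson [18], we call $F$ *regular* if it has a positive, continuously differentiable density on $(0,1)$ and $J(\theta)=\theta-(1-F(\theta))/f(\theta)$ is strictly increasing. The *monopoly price* $p$ is the unique zero of $J$. It maximises $\pi$, and $w(p)=\pi(p)$.

We have $w=\pi/(1-J/\theta)$. On $(0,p)$ the numerator has a positive derivative, while the denominator decreases and exceeds one. Hence $w'>0$ there and $w(0+)=0$. Let $w^{-1}$ denote the inverse of $w$ on $[0,p]$.

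**Theorem 1.** *Consider two bidders, two perfect substitutes and a regular $F$. Let $R(\theta)=w(\min\{\theta,p\})$. It is a symmetric equilibrium for type $\theta$ to draw $U$ uniformly from $[0,1]$ and bid*

$$\Big(w^{-1}\big(UR(\theta)\big),\ w^{-1}\big((1-U)R(\theta)\big)\Big).$$

*Each bid has distribution function $F(b)+bf(b)$ on $[0,p]$. Types $\theta\le p$ obtain utility $\theta F(\theta)$. Higher types win an item with certainty and obtain $\theta-\pi(p)$.*

*Proof.* Write $R$ for the opponent's value of $R(\theta)$, and let $(S_1,S_2)=(UR,(1-U)R)$. For $s_1,s_2\ge0$,

$$\Pr(S_1>s_1,\ S_2>s_2)=\Psi(s_1+s_2),\qquad\text{where }\Psi(t)=\mathbb E\,(1-t/R)_+ .$$

For $0<b<p$,

$$-\Psi'(w(b))=\int_b^p\frac{f(\theta)}{w(\theta)}\,d\theta+\frac{1-F(p)}{w(p)}=\Big(\frac1b-\frac1p\Big)+\frac1p=\frac1b. \tag{1}$$

Each $S_j$ has survival function $\Psi$, and hence density $1/w^{-1}$. By Observation 2, a bidder of type $\theta$ whose expenditures total $t$ obtains $\theta(1-\Psi(t))-t$, however they are divided. By Equation (1), the derivative of this utility is $\theta/w^{-1}(t)-1$ for $t<w(p)$. It is $-1$ for $t>w(p)$. Thus $t=R(\theta)$ is optimal.

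The distribution function of a bid is $\int_0^b dw(y)/y=F(b)+bf(b)$. The utilities follow by evaluating the optimal bid $(\min\{\theta,p\},0)$. □

**Example 1.** *For uniform types, $w(\theta)=\theta^2$ and $p=1/2$, which gives the strategy in Section 1. Type $\theta$ wins at least one item with probability $\min\{2\theta,1\}$. Expected welfare is $11/12$ of the optimum. Expected revenue is $1/3$, even though there is an item for each bidder.*

## 5. Equilibrium for Two Partial Substitutes

In this section $1<\gamma<2$, the density $f$ is continuous on $(0,1]$, and $w$ is strictly increasing. This covers all power distributions $F(\theta)=\theta^a$, including the uniform.

The marginal value of an item now lies between $r\theta$ and $\theta$. Low types will randomise over exactly this range. High types will use a narrower range and put positive probability on its endpoints.

### 5.1. The Bid Distribution

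For $\theta\le1/2$ we have $F(2\theta)\ge\int_\theta^{2\theta}w(\theta)y^{-2}dy=w(\theta)/(2\theta)$. So $w(\theta)/\theta\to0$ as $\theta\to0$, and we can define, on $[0,1]$,

$$c(b)=\delta\sum_{i\ge0}w(r^ib),\qquad G(b)=\int_0^b\frac{dc(y)}{y}=\delta\sum_{i\ge0}r^i\big[F(r^ib)+r^ib\,f(r^ib)\big]. \tag{2}$$

Both functions are continuous, strictly increasing and zero at zero. Telescoping and integration by parts give

$$c(\theta)-c(r\theta)=\delta w(\theta),\qquad\int_{r\theta}^{\theta}G=\delta\theta F(\theta),\qquad c(b)=bG(b)-\int_0^bG. \tag{3}$$

The average of $G$ over $[r,1]$ is therefore one. Hence there is a unique $\bar b\in(r,1)$ with $G(\bar b)=1$, which will be the highest bid. Let $E=c(\bar b)$. Let $B=c^{-1}$, extended by $B(s)=1$ for $s>c(1)$. Finally, let $\widehat G(s)=\int_0^sdy/B(y)$, so that $\widehat G(c(b))=G(b)$.

### 5.2. The Range of Each Type

Type $\theta$ will spend between $\ell(\theta)$ and $h(\theta)$ in each auction. Given these functions, put

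$$R=\ell+h,\qquad q=\frac12\Big(f-\frac{h-\ell}{\delta\theta^2}\Big). \tag{4}$$

For $\theta\le\bar b$, set $\ell=c(r\theta)$ and $h=c(\theta)$. Then $q=0$ by Equation (3).

**Lemma 1.** *The functions $\ell$ and $h$ extend continuously to $[0,1]$ so that, on $(\bar b,1)$, they are continuously differentiable, $c(r\theta)<\ell<h$, $q>0$, and*

$$\Big(\frac1\theta-\frac r{B(\ell)}\Big)\ell'=-\Big(\frac1\theta-\frac r{B(h)}\Big)h'=\delta q. \tag{5}$$

*Furthermore, $\ell(1)=h(1)$, and $R$ is strictly increasing on $[0,1]$.*

*Proof.* For $s\ge c(r\theta)$, define

$$\Gamma(\theta,s)=s-r\theta\,\widehat G(s)+\int_0^{r\theta}G.$$

Its partial derivatives are $\Gamma_s=1-r\theta/B(s)$ and $\Gamma_\theta=-r(\widehat G(s)-G(r\theta))$. By Equation (3),

$$\Gamma(\theta,c(r\theta))=0,\qquad\Gamma(\theta,c(\theta))=\delta\theta\,(G(\theta)-F(\theta)). \tag{6}$$

As a function of $s$, $\Gamma$ is convex, strictly increasing and eventually linear. So, for $\theta\in[\bar b,1]$ and $z\in\mathbb R$, the equations

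$$\Gamma(\theta,\ell)=z_+,\qquad\Gamma(\theta,h)=z_++\delta\pi(\theta) \tag{7}$$

define $\ell$, $h$ and hence $q$ as continuous functions of $(\theta,z)$. By Equation (6), at $(\bar b,0)$ they agree with the values already chosen.

We first show that $q>0$ whenever $\theta>\bar b$. By convexity of $\Gamma$, the difference $h-\ell$ is largest at $z=0$. Since $G(\theta)>1$, Equation (6) gives $\Gamma(\theta,c(\theta))>\delta\pi(\theta)$. Thus $h-\ell<c(\theta)-c(r\theta)=\delta w(\theta)$, as required.

Now let $z(\theta)$ solve

$$z'=\delta\theta q-r\big(\widehat G(\ell)-G(r\theta)\big),\qquad z(\bar b)=0. \tag{8}$$

The right-hand side is continuous and grows at most linearly in $z$, so Peano's theorem gives a solution on $[\bar b,1]$. If $\theta>\bar b$ and $z\le0$, then $z'=\delta\theta q>0$. It follows that $z>0$ on $(\bar b,1]$, since otherwise $z$ would have a negative interior minimum. Therefore $\ell>c(r\theta)$, and $\ell$ and $h$ are continuously differentiable by the implicit function theorem.

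Differentiating Equation (7) gives $\Gamma_s(\theta,\ell)\ell'=\delta\theta q$ and

$$\Gamma_s(\theta,h)h'=\delta\theta q+\delta\pi'+r\big(\widehat G(h)-\widehat G(\ell)\big).$$

Subtracting the two equations in (7) gives $r(\widehat G(h)-\widehat G(\ell))=(h-\ell)/\theta-\delta(1-F)$. The right-hand side above is therefore $\delta\theta q-\delta\theta f+(h-\ell)/\theta=-\delta\theta q$. This proves Equation (5).

In particular, $\ell$ increases and $h$ decreases on $[\bar b,1]$. By Equation (7) they meet only at $\theta=1$, where $\pi=0$. Before that point $r\theta<B(\ell)<B(h)$, so Equation (5) gives $\ell'>-h'$. Hence $R$ is strictly increasing. □

### 5.3. The Equilibrium

**Theorem 2.** *Consider two bidders and two identical items with $1<\gamma<2$. Suppose that $f$ is continuous on $(0,1]$ and $\theta^2f(\theta)$ is strictly increasing. Let type $\theta$ set $S_1=\ell(\theta)$ or $S_1=h(\theta)$, each with probability $q(\theta)/f(\theta)$, and otherwise draw $S_1$ uniformly from $[\ell(\theta),h(\theta)]$. Let $S_2=R(\theta)-S_1$. Then bidding $(B(S_1),B(S_2))$ is a symmetric equilibrium. Each bid has distribution function $G$ on $[0,\bar b]$.*

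*Proof.* We compute the distribution of expenditures, and then bound the value of every bid by a concave function of its total expenditure. The strategy is symmetric between the auctions, so it suffices to consider $S_1$.

Let $s^*=\ell(1)=h(1)$. For $y\in(0,E)$, the types whose range contains $y$ form an interval $[B(y),T(y)]$. Here $T(y)=\ell^{-1}(y)$ if $y\le s^*$. Otherwise, $T(y)$ is the type above $\bar b$ with $h=y$.

The uniform part of the strategy gives $(\theta,S_1)$ the joint density $1/(\delta\theta^2)$ on this region. By Equation (5), the endpoints contribute to $S_1$ the further density

$$\frac1\delta\Big(\frac1{T(y)}-\frac r{B(y)}\Big),$$

all of it from type $T(y)$. This expression is also correct when $T(y)\le\bar b$, because then $T(y)=B(y)/r$ and it vanishes. Hence, for $B(y)\le\theta<T(y)$, the density at $y$ due to types above $\theta$ is

$$\frac1\delta\Big(\frac1\theta-\frac r{B(y)}\Big). \tag{9}$$

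Taking $\theta=B(y)$ shows that $S_1$ has density $1/B$. So the bids have distribution $G$, and Observation 2 applies. Expenditures $s\in[0,E]^2$ give type $\theta$ the utility $\theta x(s)-s_1-s_2$, where

$$x(s)=\widehat G(s_1)+\widehat G(s_2)-\delta\Pr(S_1\le s_1,\ S_2\le s_2).$$

Let $\tau=R^{-1}$, extended by $\tau(t)=1$ for $t\ge R(1)$. Given $S_1=s_1$, we have $S_2>s_2$ exactly when the opponent's type exceeds $\tau=\tau(s_1+s_2)$. By Equation (9), $x$ is absolutely continuous in $s_1$, with density

$$\partial_1x(s)=\begin{cases}1/B(s_1)&\text{if }\tau<B(s_1),\\ 1/\tau&\text{if }B(s_1)\le\tau<T(s_1),\\ r/B(s_1)&\text{if }\tau\ge T(s_1).\end{cases} \tag{10}$$

Define $\Phi(t)=\int_0^tdy/\tau(y)$. This is finite because $\tau(y)\ge B(y/2)$ near zero. We claim that the continuous function $Z(s)=\Phi(s_1+s_2)-x(s)$ is non-negative, and vanishes on the expenditures used.

The points $(y,R(\theta)-y)$ with $0<\theta<1$ and $\ell(\theta)<y<h(\theta)$ form a connected open set. On it, the middle case of Equation (10) holds for both coordinates, so $Z$ is constant. Its closure contains the origin and all the expenditures used. Thus $Z=0$ on that closure, and in particular $Z(t,t)=0$ for $t\le s^*$. On $[s^*,E]^2$ we have $\partial_jZ=1-r/B(s_j)\ge0$, since $s^*\ge c(r)$. So $Z\ge0$ on the whole diagonal.

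If $s_1\ge s_2$, then

$$s_1\ge R(\tau)/2\ge\ell(\tau)\ge c(r\tau).$$

Hence $B(s_1)\ge r\tau$, and all three cases of Equation (10) give $\partial_1x\le1/\tau$. So $Z$ does not decrease as we move to the right from the diagonal. By symmetry, $Z\ge0$ everywhere.

A bid with total expenditure $t$ therefore gives type $\theta$ at most $\theta\Phi(t)-t$, with equality for the bids used. This bound has derivative $\theta/\tau(t)-1$, so it is maximised at $t=R(\theta)$. □

**Example 2.** *For uniform types, $c(b)=b^2/\gamma$ and $G(b)=2b/\gamma$. A type $\theta\le\gamma/2$ randomises over the circular arc*

$$b_1^2+b_2^2=(1+r^2)\theta^2,\qquad r\theta\le b_1,b_2\le\theta.$$

*The arc tends to the quarter circle of Example 1 as $\gamma\to1$, and to truthful bidding as $\gamma\to2$. Together with Example 1 and the equilibrium for complements, this gives, for every $\gamma\ge1$, an equilibrium in which each bid is uniform on $[0,\gamma/2]$. Expected revenue is $\gamma/3$, the same as in a Vickrey auction of the bundle.*

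## 6. Characterisation of Equilibria for Perfect Substitutes

We now consider an arbitrary symmetric equilibrium with $k\ge2$ perfect substitutes. Unless stated otherwise, $F$ is any distribution on $(0,1]$. Let $\psi(y)$ equal $1$, $1/2$ or $0$ according as $y$ is positive, zero or negative. The utility of a bid $b$ is $\theta(1-L(b))-C(b)$, where

$$L(b)=\mathbb E\prod_j\psi(X_j-b_j),\qquad C(b)=\sum_jc_j(b_j),\qquad c_j(y)=\mathbb E\big[X_j\,\psi(y-X_j)\big].$$

Thus $L$ is the probability of winning nothing and $C$ is total expenditure. We write $|b|=\sum_jb_j$.

### 6.1. Ties and Expenditures

**Lemma 2.** *No $X_j$ has an atom at a positive bid. Consequently, each $c_j$ is continuous.*

*Proof.* Suppose that $\Pr(X_1=a)>0$ with $a>0$. Let $b$ be a best response for $\theta$ with $b_1=a$. Let $P(t_1,t_2)$ be its utility if ties in auctions 1 and 2 were won with probabilities $t_1$ and $t_2$. This function is affine in each argument. The value $t_j=1$ can be approached by raising $b_j$ slightly. If $b_j>0$, the value $t_j=0$ can be approached by lowering it. Optimality of $b$ therefore makes $P(\cdot,\frac12)$ constant:

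$$\theta\,\mathbb E\Big[\mathbf 1\{X_1=a\}\prod_{j\ge2}\psi(X_j-b_j)\Big]=a\Pr(X_1=a). \tag{11}$$

By optimality again, the slopes of $P(0,\cdot)$ and $P(1,\cdot)$ are non-positive. They are also non-negative, since either $b_2$ can be lowered or winning a tie at $b_2=0$ is free. So both slopes vanish. Their difference is at least $\theta\,2^{2-k}\Pr(X=b)$, and hence $\Pr(X=b)=0$.

Equation (11) now implies $\Pr(|X|>|b|\mid X_1=a)\ge a$ for almost every $b$ in the atom. This is impossible. For independent copies $Y,Y'$ of a real random variable, $\Pr(Y'>Y\mid Y)$ has essential infimum zero. □

Let $\bar R$ be the essential supremum of $C(X)$. It is at most one, since bidding zero gives non-negative utility. It is also positive. Otherwise $X=0$ almost surely, and any positive bid would remove the risk of losing at no cost.

Let $v(\theta)=\inf_b\,[\theta L(b)+C(b)]$, and define

$$\Psi(t)=\sup_{0<\theta\le1}\frac{v(\theta)-t}{\theta}\qquad(t\ge0).$$

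This function is finite and convex, and all its slopes are at most $-1$. By construction,

$$L(b)\ge\Psi(C(b))\quad\text{for every }b. \tag{12}$$

If $b$ is a best response for $\theta$, then equality holds and $-1/\theta$ is a subgradient of $\Psi$ at $C(b)$. Taking equilibrium bids whose expenditures approach $\bar R$ shows that $\Psi(\bar R)\ge0$.

**Lemma 3.** *For $0<t<\bar R$,*

$$\Psi(t)\le\Pr(C(X)>t)\,\Big(\frac{\bar R-t}{t}\Big)^{k-1}. \tag{13}$$

*Proof.* Draw $Y$ uniformly from the simplex $\{y\ge0:|y|=t\}$. In each auction, place a bid with $c_j(b_j)=Y_j$. By Lemma 2 this is possible unless $Y_j\ge\sup c_j$. In that case let $b_j\to\infty$, which in the limit wins with certainty and costs at most $Y_j$. By Equation (12), the probability of winning nothing is at least $\Psi(t)$.

On the other hand, winning nothing requires $Y\le s$, where $s_j=c_j(X_j)$. For fixed $s$, the set $\{y\le s:|y|=t\}$ is empty or a simplex of side $(|s|-t)/t$ times that of the original. Its probability is therefore at most $((|s|-t)_+/t)^{k-1}$. The result follows from $|s|\le\bar R$. □

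### 6.2. Three or More Auctions

**Theorem 3.** *With two bidders and $k\ge3$ perfect substitutes, there is no symmetric equilibrium for any distribution $F$ on $(0,1]$.*

*Proof.* Since $\Psi(\bar R)\ge0$ and the slopes of $\Psi$ are at most $-1$, we have $\Psi(t)\ge\bar R-t$ for $t<\bar R$. Lemma 3 then gives $t^{k-1}\le(\bar R-t)^{k-2}$. This fails as $t\uparrow\bar R>0$. □

In words, the bidder who spends most can save $\epsilon$ at a risk of order $\epsilon^{k-1}$. With two auctions the saving and the risk can balance, and with three they cannot. Symmetry is essential: if the bidders can agree to use different auctions, each obtains an item for free.

### 6.3. Two Auctions

**Theorem 4.** *Consider two bidders, two perfect substitutes and an atomless $F$. Every symmetric equilibrium has a threshold $\theta^*$, with $F(\theta^*)<1$, such that almost all higher types win an item with certainty and spend $\bar R$ in expectation. Almost all lower types spend less and risk winning nothing. Moreover,*

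$$\mathbb EX_1=\mathbb EX_2=\bar R\le\pi(\theta^*). \tag{14}$$

*Proof.* Lemma 3 gives $\Psi(\bar R)=0$. Define $\theta^*$ by $\Psi'(\bar R-)=-1/\theta^*$. By the subgradient property, higher types spend $\bar R$ and lower types spend less. The claims about winning follow from equality in Equation (12).

Dividing Equation (13) by $\bar R-t$ and letting $t\uparrow\bar R$ gives $1/\theta^*\le(1-F(\theta^*))/\bar R$. This is the inequality in (14), and it implies $F(\theta^*)<1$. Finally, $\mathbb EX_j$ is the essential supremum of $c_j(X_j)$, so it is at most $\bar R$. It is also the cost of winning auction $j$ with certainty, so it is at least $\bar R$ by Equation (12). □

The equilibrium of Theorem 1 has $\bar R=\max\pi$, and thus has the highest possible expected bids. Theorem 4 also shows that some bids must lie on a curve. We next show that, if the remaining bids have a density, as they do in Theorem 1, then the outcome is determined.

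**Theorem 5.** *Consider two bidders, two perfect substitutes and a regular $F$. Suppose that, in a symmetric equilibrium, the bid vectors of the types below $\theta^*$ have a joint density. Then $\theta^*=p$, almost every type below $p$ plays as in Theorem 1, and $X$ has the same distribution as in Theorem 1.*

*Proof.* We use the first-order conditions to show that each low type randomises uniformly over some set, and then identify that set.

*Step 1: expenditures.* There is no atom at zero. Indeed, if $\Pr(X_1=0)>0$, a bidder in this atom loses auction 2 to an opponent in the atom half of the time. She would gain by raising her first bid slightly. The same argument applies to auction 2.

Let $S_j=c_j(X_j)$, and let $B_j$ be the generalised inverse of $c_j$. Then $X_j=B_j(S_j)$ almost surely, and $S_j$ has density $g_j=1/B_j$ on $(0,\bar R)$. Since $c_j$ is continuous, $g_j$ is strictly decreasing.

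The types above $\theta^*$ have $S_1+S_2=\bar R$. Let $\rho(t)\le g_1(t)$ be their contribution to the density of $S_1$. Their contribution to the density of $S_2$ is $\rho(\bar R-t)$.

The bid distribution of the lower types has a density, so it is absolutely continuous with respect to the product of the laws of $X_1$ and $X_2$. Their expenditures therefore have a joint density too. Hence $\Psi$ is almost surely differentiable at $S_1+S_2$, with derivative $-1/\theta$. Only countably many slopes of $\Psi$ occur on an interval. So, on a set of low types of full measure, $S_1+S_2$ is almost surely a strictly increasing function $R(\theta)$ of the type.

*Step 2: first-order conditions.* Write $\lambda=1/\theta$. For almost every $t$, let $\nu_t$ be the conditional law of $\lambda$ given $S_1=t$, restricted to low types and multiplied by $g_1(t)$. This measure is atomless and has mass $g_1(t)-\rho(t)$.

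By Lebesgue differentiation and Fubini's theorem, at almost every $s$ the derivative of $\Pr(S_1>s_1,S_2>s_2)$ in $s_1$ is $-g_1(s_1)\Pr(S_2>s_2\mid S_1=s_1)$. Because the low types' expenditures have a density, this formula applies to almost all of them. Their first-order condition is thus

$$\rho(t)+\nu_t((0,\lambda))=\lambda\qquad\text{for }\nu_t\text{-almost every }\lambda.$$

An atomless measure is carried to Lebesgue measure by its own distribution function. So $\nu_t$ is Lebesgue measure on $(\rho(t),g_1(t))$. It follows that almost every low type draws $S_1$ uniformly from

$$A=\{t:\rho(t)<\lambda<g_1(t)\}.$$

The measure of $A$ is the density of $\lambda$, which is $w(\theta)>0$.

*Step 3: the set $A$.* We ignore null sets. Let $D=\{t\in(0,\bar R):\rho(t)<\lambda\}$ and $\sigma=\bar R-R(\theta)>0$. Since $g_1\ge\rho$ and $g_1$ is strictly decreasing, $D$ is the disjoint union of $A$ and a final interval of $(0,\bar R)$. Applying Step 2 to auction 2, and using $\bar R-S_2=S_1+\sigma$, shows that $D$ is also the disjoint union of an initial interval and $A+\sigma$. The two intervals must have the same length $\kappa$:

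$$D=A\ \sqcup\ (\bar R-\kappa,\bar R)=(0,\kappa)\ \sqcup\ (A+\sigma). \tag{15}$$

We have $\kappa>0$, since $A\ne A+\sigma$. Hence $A=D\cap(0,\bar R-\kappa)$ contains an interval starting at zero. Consequently $\kappa\le\sigma$, and $D$ contains an interval starting at $\sigma$ but misses $(\kappa,\sigma)$.

For a higher type, both $D$ and $\sigma$ are smaller. That type's $\sigma$ must therefore be at most our $\kappa$. So the intervals $(\kappa,\sigma)$ of different types are disjoint, and only countably many are non-empty. For almost every type, then, $\kappa=\sigma$. Iterating Equation (15) gives $D=(0,\bar R)$ and $A=(0,R(\theta))$. In particular, $R(\theta)=w(\theta)$.

*Step 4: the threshold.* Letting $\theta\uparrow\theta^*$ gives $\rho\le1/\theta^*$. Equation (14) gives $\int\rho=1-F(\theta^*)\ge\bar R/\theta^*$. Hence $\rho=1/\theta^*$ and $\bar R=\pi(\theta^*)$. If $w(\theta^*)<\bar R$, then $g_1=\rho$ is constant on $(w(\theta^*),\bar R)$, which contradicts Step 1. So $w(\theta^*)=\pi(\theta^*)$, that is, $\theta^*=p$.

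The expenditures thus have the distribution in Theorem 1. This determines $B_j=1/g_j$, and hence the bids. □

## 7. Discrete Bids

We now relate these results to the finite-action games of [1]. There, a strategy is an $\epsilon$-equilibrium if no deviation gains more than $\epsilon$ in expectation over types.

**Proposition 1.** *Under the assumptions of Theorem 1 or 2, restrict bids to the multiples of $\Delta$ in $[0,1]$. Let $\omega$ be the largest probability that a bid in that theorem assigns to an interval of length $\Delta$. Rounding bids down gives a symmetric $4(\omega+\Delta)$-equilibrium, which can be purified. For uniform types, the error is at most $12\Delta$.*

*Proof.* Rounding both players' bids can change the winner of an auction only if they lie in the same cell, which has probability at most $\omega$. It changes the price by at most $\Delta$. So each expected utility changes by at most $2(\omega+\Delta)$, and each gain from deviating by at most twice that.

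With atomless types and finitely many actions, the theorem of Dvoretzky, Wald and Wolfowitz [19] gives a pure strategy with the same action distribution and the same expected utility. For uniform types, $\omega\le2\Delta$. □

With three or more auctions, a grid can sustain substantial payments only through ties.

**Proposition 2.** *Consider two bidders and $k\ge3$ perfect substitutes, with bids in a finite subset of $[0,1]$ containing zero. In a symmetric equilibrium, let $a$ be the largest probability of any one positive bid in any one auction. Then almost every type's expected payment is at most $3ka+3(ka)^{(k-2)/(k-1)}$.*

*Proof.* We may assume that $a>0$ and $t=\bar R-3ka>0$. Successive values of $c_j$ differ by at most $a$. Draw $Y$ as in Lemma 3. In each auction, place the lowest bid with $c_j\ge Y_j$, or the highest bid if there is none. This costs at most $t+ka$, and wins nothing with probability at most $a+(3ka/t)^{k-1}$. A bidder who spends $\bar R$ saves at least $2ka$ by this deviation. Hence $ka\le(3ka/t)^{k-1}$, which gives the bound. □

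## 8. Conclusions

For two bidders with regular types and perfect substitutes, simultaneous Vickrey auctions have a symmetric equilibrium if and only if there are at most two auctions. With two, an equilibrium has a closed form governed by the monopoly price. When $\theta^2f(\theta)$ is continuous and strictly increasing, the same approach covers partial substitutes. In these equilibria each type is indifferent along a whole curve of bids. This offers an explanation for the irregular pure strategies reported in [1], although we do not prove that those strategies converge to ours.

We have not solved the Vickrey game for more than two bidders or for heterogeneous items. We also do not know whether the game with two perfect substitutes and continuous bids has an exact pure symmetric equilibrium, and we claim uniqueness only under the conditions of Theorem 5.

## Appendix A. Extensions

### Appendix A.1. First-Price and All-Pay Auctions

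In Theorems 1 and 2, replace the bid with expenditure $s$ by $s/\Pr(S_j\le s)$ under the first-price rule, or by $s$ under the all-pay rule. Both maps increase continuously and strictly from zero, because the density of $S_j$ decreases strictly from infinity. Allocations and expected payments are unchanged, and bids above the range gain nothing. So both theorems give equilibria under these rules, in the manner of [16].

Theorem 3 also holds under both rules. Under the first-price rule, winning a tie at $a$ still costs $a$, so the proof of Lemma 2 is unchanged. Under the all-pay rule, $c_j(y)=y$ is already continuous. Lemma 3 and the proof of Theorem 3 then apply with these expenditure functions.

### Appendix A.2. All-Pay Auctions with More Than Two Bidders

Under the all-pay rule we can decide existence for any number $n$ of bidders, with ties broken uniformly and independently.

**Theorem 6.** *Consider $n\ge2$ bidders with a regular type distribution and $k$ perfect substitutes sold in simultaneous all-pay auctions. A symmetric equilibrium exists if and only if $n\ge3$ or $k\le2$.*

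*Proof.* For $n=2$, the case $k=1$ is classical and the other cases follow from Appendix A.1.

Let $n\ge3$. Repeated use of the Erdős–Szekeres theorem [20] gives an $M$ with the following property: given $k$ linear orders on $M$ points, there are $n$ points on which each order agrees with the first or with its reverse. A middle one of these $n$ points is highest in no order. Apply this to independent bid vectors from any common distribution, ordered with random tie-breakers. By exchangeability, bidder 1 wins nothing with probability at least $\eta=1/\big(n\binom Mn\big)$.

Take symmetric equilibria on grids in $[0,2]$ with mesh $\Delta\to0$, which exist by [1, Proposition 1]. Their bids are at most one. Pass to a subsequence along which the laws of $(\theta,X)$ converge weakly.

Suppose that the limit has an atom at $X_j=a$. Then there are $m,\theta_0>0$ such that, for every small $\epsilon>0$, the event $\{\theta\ge\theta_0,\ |X_j-a|<\epsilon\}$ eventually has probability at least $m$. Let bidder 1, whenever she is in this event, raise her bid in auction $j$ to the first grid point above $a+\epsilon$. This costs at most $2\epsilon+\Delta$. With probability at least $\eta m^n$, all bidders are in the event and she would have won nothing. Her gain in value is therefore at least $\theta_0\eta m^n$, a contradiction for small $\epsilon$ and $\Delta$.

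The limiting bids thus have atomless marginals. Expected utilities consequently converge along every convergent sequence of types and bids. Each point in the support of the limit is a limit of best responses, and each bid in $[0,2]^k$ is a limit of grid bids. Higher bids give negative utility. Hence the limit is a symmetric equilibrium. □
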